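# THE GAUSSIAN PROCESS OF A SEQUENTIAL DENSITY ESTIMATOR: A SHARP LOWER BOUND AND THE KERNELS THAT ATTAIN IT

Claude

*Autonomous unpublished manuscript*

SUMMARY. The supremum of the Gaussian process attached to a sequential delta-sequence estimator of a Lipschitz density is bounded below, for all window widths that decrease to zero with divergent sum. Among bounded probability kernels of compact support, we characterize those that attain the bound for all such widths, and those that attain it for all widths $h_i\sim i^{-s}$, $0<s<1$. Both conditions are strictly stronger than the corresponding condition for a fixed sample. We also construct continuous kernels for which, with $h_i=i^{-s}$ and $s$ rational, the fixed sample estimator converges uniformly at the usual rate while the sequential estimator is slower than any prescribed rate.

## 1. Introduction

The uniform error of a kernel estimator based on a sample of fixed size is well understood. Silverman (1976) found the size of the supremum of the Gaussian process with the same covariance. Laws of the logarithm for the estimator itself are given in Stute (1982) and Giné and Guillou (2002). In the sequential estimators of Yamato (1972) and Deheuvels (1974), the $i$-th observation keeps its own window width $h_i$. Exact pointwise rates for such estimators, with regular widths, are given in Wegman and Davies (1979) and Mokkadem, Pelletier and Slaoui (2009).

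Prakasa Rao (1979), cited below as [PR], studied the Gaussian process $\rho_n$ of a sequential estimator built from a delta-sequence. He bounded its supremum below by a multiple of $(-\log\Delta_n)^{1/2}$, where $\Delta_n=\sum_1^nh_i^2/\sum_1^nh_i$. He also asserted that this bound is exact under an integral condition on a modulus of continuity.

We determine how far these statements can be improved. The factor $(-\log\Delta_n)^{1/2}$ can be replaced by a quantity $\Lambda_n$ which is asymptotically at least as large, and is sometimes of larger order. For a bounded probability kernel of compact support, attainment of the new bound is decided by a sequence of entropy integrals $J(1)\le J(2)\le\dots\le J(\infty)$.

(i) The bound is attained for all widths decreasing to zero with divergent sum if and only if $J(\infty)<\infty$. This is condition (3.23) of [PR], applied to the $L_2$ modulus of the kernel.

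(ii) Given $0<s<1$, it is attained for all nonincreasing $h_i\sim i^{-s}$ if and only if $J(n)=o((\log n)^{1/2})$.

For a fixed sample the criterion is only $J(1)<\infty$. The difference arises because a kernel may have many approximate periods, which keep its entropy small. Different dilations of the kernel need not share these periods, and a sequential estimator uses $n$ dilations at once.

The variational problem defining $\Lambda_n$ is that of the generalized random energy model of Derrida (1985); see Capocaccia, Cassandro and Picco (1987) and Bovier and Kurkova (2004). Arguin and Ouimet (2016) obtained the same formula for a Gaussian free field with a fixed variance profile. We borrow from that theory the treatment of one scale at a time, although our profile need not converge under any rescaling. That an integral condition on the modulus is not necessary for a single stationary process is known from lacunary series (Marcus and Shepp, 1970). To our knowledge its necessity in (i), the criterion in (ii), and the separation of the two estimators are new.

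The lower bound is proved in Section 2 and the two criteria in Section 3. Section 4 gives the examples.

## 2. Lower bound for delta-sequences

Let $X_1,X_2,\dots$ be independent with a density $f$ that is Lipschitz of order $\lambda\in(0,1]$, and hence bounded. Let $I$ be a bounded open interval with $M=\sup_If>0$. Call $\{h_i\}$ *admissible* if it is positive and nonincreasing, $h_i\to0$, and $\gamma_n=\sum_1^nh_i\to\infty$. The sequential and fixed sample estimators are

$$f_n(x)=\frac1{\gamma_n}\sum_{i=1}^nh_i\,\delta_{h_i}(x-X_i),\qquad \bar f_n(x)=\frac1n\sum_{i=1}^n\delta_{h_n}(x-X_i).$$

We assume that $\delta_h\in L_1\cap L_\infty$ and that, as $h\to0$,

$$\|\delta_h\|_1+h\|\delta_h\|_\infty=O(1),\qquad h\int_{-a}^a\delta_h^2(u)\,du\to\gamma>0\quad\text{for every }a>0.\tag{2.1}$$

A delta-family of positive type satisfies (2.1) if its integrals are bounded and $h\int\delta_h^2\to\gamma$. The last condition is the termwise form of (2.19) of [PR]. Neither positivity nor (2.26) of [PR] is needed in this section.

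Let $\rho_n$ be the centred Gaussian process with covariance $\gamma_n\operatorname{cov}[f_n(x),f_n(y)]$. We realize it as a sum of $n$ independent Gaussian processes, one for each observation, and put

$$S_n=E\sup_{x\in I}\rho_n(x)\in[0,\infty].$$

All our Gaussian processes are continuous in mean square. We use measurable versions and take suprema over a countable dense set. By Fubini's theorem these dominate the essential suprema. The letters $c,C$ denote positive constants not depending on $n$.

Let $Z$ be a centred Gaussian process with variances at most $\sigma^2$. Let $\mathcal N(\varepsilon)$ be the largest number of points whose mutual distances $D(x,y)=\|Z(x)-Z(y)\|_{L_2}$ exceed $\varepsilon$. We use four standard facts, in which the constants are absolute (see Ledoux and Talagrand, 1991).

**(G1)** If $E\sup Z<\infty$, then $\operatorname{var}(\sup Z)\le\sigma^2$. Otherwise $\sup Z=\infty$ almost surely.

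**(G2)** (Sudakov–Fernique) Increasing all distances $D(x,y)$ cannot decrease $E\sup Z$. In particular $E\sup Z\ge c\,\varepsilon(\log\mathcal N(\varepsilon))^{1/2}$.

**(G3)** (Dudley) $E\sup_{D(x,y)\le a}|Z(x)-Z(y)|\le C\int_0^a(\log\mathcal N(\varepsilon))^{1/2}d\varepsilon$.

**(G4)** (Fernique, 1975) If $Z$ is the restriction to $[0,1]$ of a stationary process, then $\int_0^\infty(\log\mathcal N(\varepsilon))^{1/2}d\varepsilon\le C(E\sup Z+\sigma)$.

By (G1) and symmetry, $\sup_I\rho_n$ and $-\inf_I\rho_n$ both equal $S_n+O_p(1)$. It is therefore enough to study $S_n$.

Put $w_i=h_i/\gamma_n$ and $t_i=\log^+(1/h_i)$. Call $(b_1,\dots,b_n)$ *feasible* if $b_1^2+\dots+b_m^2\le t_m$ for every $m\le n$, and define

$$\Lambda_n=\max\Big\{\sum_{i=1}^nw_i^{1/2}b_i:\ b\text{ feasible}\Big\}.\tag{2.2}$$

Taking $b_i^2$ proportional to $w_i$ for $i\ge m$ and zero otherwise, and using the Cauchy–Schwarz inequality for the upper bound, we get

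$$t_m\sum_{i=m}^nw_i\le\Lambda_n^2\le t_n,\qquad m\le n.\tag{2.3}$$

In particular $\Lambda_n\to\infty$.

**Theorem 2.1 :** *Under* (2.1), *for every admissible sequence,*

$$\liminf_{n\to\infty}S_n/\Lambda_n\ge(2\gamma M)^{1/2}.$$

*Proof :* We iterate the second moment argument of Cramér and Leadbetter (1967), which is used once in [PR].

Fix $0<\eta<1/4$ and an interval $I'\subset I$ such that $f\ge(1-\eta)M$ on a neighbourhood of its closure. For a large $\tau$ and $j\ge0$ put

$$\tau_j=\tau(1+\eta)^j,\qquad B_j=\{i\le n:\tau_j\le t_i<\tau_{j+1}\},\qquad v_j=\sum_{i\in B_j}w_i.\tag{2.4}$$

Empty blocks are skipped throughout. Let $b$ attain (2.2), and put $\beta_j=(\sum_{i\in B_j}b_i^2)^{1/2}$. The indices with $t_i<\tau$ have total weight tending to zero. Hence

$$\sum_{l\le j}\beta_l^2\le(1+\eta)\tau_j,\qquad\sum_jv_j^{1/2}\beta_j\ge\Lambda_n-o(1).\tag{2.5}$$

Let $\rho^{(j)}$ be the part of $\rho_n$ coming from $B_j$. If $\tau$ is large, (2.1) gives, for $x\in I'$,

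$$\operatorname{var}\rho^{(j)}(x)\ge(1-2\eta)\gamma Mv_j,$$

$$\int|\operatorname{cov}[\rho^{(j)}(x),\rho^{(j)}(y)]|\,dy\le\frac{2\|f\|_\infty}{\gamma_n}\sum_{i\in B_j}h_i^2\|\delta_{h_i}\|_1^2\le Cv_je^{-\tau_j}.$$

Let $Y_j$ be $\rho^{(j)}$ divided by its standard deviation. Its correlation function then satisfies $\int_{I'}|\chi_j(x,y)|\,dy\le Ce^{-\tau_j}$ on $I'$.

Define $A_{-1}=I'$ and

$$A_j=\{x\in A_{j-1}:Y_j(x)>2^{1/2}(1-\eta)\beta_j\}.$$

At a given $x$, the inequality here has probability $p_j\ge c_\eta\exp\{-(1-\eta)\beta_j^2\}$, where $0<c_\eta\le1$. Expansion in Hermite polynomials shows that its indicators at $x$ and $y$ have covariance at most $p_j|\chi_j(x,y)|$.

Given the earlier blocks, the Lebesgue measure $|A_j|$ therefore has mean $p_j|A_{j-1}|$ and variance at most $Ce^{-\tau_j}p_j|A_{j-1}|$. Say that step $j$ fails if $|A_j|<p_j|A_{j-1}|/2$. If no earlier step has failed, then by (2.5)

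$$p_j|A_{j-1}|\ge|I'|\,(c_\eta/2)^{j+1}\exp\{-(1-\eta^2)\tau_j\}.$$

By Chebyshev's inequality, the probability that some step fails is at most

$$C\sum_{j\ge0}(2/c_\eta)^{j+1}\exp(-\eta^2\tau_j).$$

This is less than $1/2$ for large $\tau$, uniformly in $n$.

If no step fails, the last set $A_j$ has positive measure. On that set

$$\sum_j\rho^{(j)}(x)\ge(1-\eta)\{2(1-2\eta)\gamma M\}^{1/2}(\Lambda_n-o(1)).$$

By (G1), the expected supremum of the left side is at least the right side minus a constant. By (G2), so is $S_n$. Let $n\to\infty$ and then $\eta\to0$. ∎

*Remark :* Since $\Delta_n=\sum w_ih_i$, the indices with $h_i\le A\Delta_n$ have weight at least $1-1/A$. So (2.3) gives $\Lambda_n^2\ge(1-o(1))(-\log\Delta_n)$, and Theorem 2.1 implies the conclusion of Theorem 3.1 of [PR].

If $h_i\sim i^{-s}$ with $0<s<1$, then (2.3) gives $\Lambda_n^2\sim s\log n$, whereas $-\log\Delta_n\sim\min(s,1-s)\log n$. If $h_i=1/i$, the choice $b_i^2=t_i-t_{i-1}$ for $i\ge2$ gives $\Lambda_n^2\sim\log n$, whereas $-\log\Delta_n\sim\log\log n$.

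Thus the conclusion of Theorem 3.4 of [PR] fails for $s>1/2$, even for the triangular kernel. The difficulty lies in inequality (3.4) of that paper. It cannot hold uniformly in $n$, since for $x\ne y$ its left side tends to $\gamma\{f(x)+f(y)\}$.

## 3. Kernels that attain the bound

From now on $\delta_h(x)=h^{-1}K(x/h)$, where $K$ is a bounded probability density vanishing outside $[-1,1]$. Then (2.1) holds with $\gamma=\int K^2$. Put

$$d(u)=\|K(\cdot+u)-K\|_2,\qquad\omega(u)=\sup_{|v|\le u}d(v).$$

The function $d$ is even, continuous and subadditive. Let $N(u,\varepsilon)$ be the largest number of points of $[0,u]$ whose mutual distances $d(x-y)$ exceed $\varepsilon$. For $m=1,2,\dots,\infty$ define

$$H_m(\varepsilon)=\inf_{0<u\le1}\Big\{\log\frac1u+m\log N(u,\varepsilon)\Big\},\qquad J(m)=\int_0^\infty H_m(\varepsilon)^{1/2}\,d\varepsilon,\tag{3.1}$$

where $\infty\cdot0=0$. Now $N(u,\varepsilon)=1$ exactly when $\omega(u)\le\varepsilon$. Hence $H_\infty(\varepsilon)<\infty$ and

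$$J(\infty)=\int_0^1(-\log u)^{1/2}\,\omega(du).$$

Also $\min(H_\infty,m\log2)\le H_m\le H_n\le(n/m)H_m$ for $m\le n<\infty$. Therefore

$$J(m)\uparrow J(\infty),\qquad J(n)\le(n/m)^{1/2}J(m).\tag{3.2}$$

Let $\xi,\xi_1,\xi_2,\dots$ be independent centred stationary Gaussian processes with covariance $\int K(z+u)K(z)\,dz$ at lag $u$. They have variance $\gamma$ and $L_2$ distance $d(x-y)$, and their covariance vanishes for $|u|\ge2$.

The next two lemmas show that $J(m)$ bounds the cost of superposing $m$ dilations of $\xi$, and that typical dilations incur this cost.

**Lemma 3.1 :** *Let $Z$ be a centred Gaussian process on $I$ such that*

$$E[Z(x)-Z(y)]^2\le\sum_{i=1}^mp_i\,d^2((x-y)/g_i),$$

*where $p_i\ge0$, $\sum p_i\le1$, and $g_i\ge g$ for some $g\in(0,1/2]$. Then for $a>0$, with $C$ depending only on $I$,*

$$E\sup_{|x-y|\le ag}|Z(x)-Z(y)|\le C\{\omega(a)(-\log g)^{1/2}+J(m)\}.$$

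*Proof :* For $u\le1$, cut $I$ into at most $(|I|+1)/(ug)$ intervals of length at most $ug$. For each $i$, each interval splits into at most $N(u,\varepsilon)$ sets on which $d((x-y)/g_i)\le2\varepsilon$. The common refinement of these $m$ partitions has at most $N(u,\varepsilon)^m$ members, each of $D$-diameter at most $2\varepsilon$. Minimizing over $u$ gives

$$\log\mathcal N(2\varepsilon)\le\log\{(|I|+1)/g\}+H_m(\varepsilon).$$

Since $|x-y|\le ag$ implies $D(x,y)\le\omega(a)$, the lemma follows from (G3). ∎

**Lemma 3.2 :** *Let $\theta_1,\dots,\theta_m$ be independent and uniform on $[2,4]$, and let*

$$\Gamma=E_\xi\sup_{0\le x\le1}m^{-1/2}\sum_{i=1}^m\xi_i(\theta_ix),$$

*the expectation being taken with the $\theta_i$ fixed. For every $z\ge1$, with probability at least $1-e^{-z}$,*

$$\Gamma\ge cJ(m)-Cz^{1/2}.$$

*The constants depend only on $K$.*

*Proof :* Fix $u\in(0,1]$ and $\varepsilon>0$, and write $N=N(u,\varepsilon)$. Let $x_1,\dots,x_N\in[0,u]$ have mutual distances exceeding $\varepsilon$, and put $A=\{v\in[2u,4u]:d(v)\le\varepsilon/2\}$. By subadditivity the sets $A+x_l$ are disjoint, and they lie in $[2u,5u]$. Hence

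$$P\{d(u\theta_1)\le\varepsilon/2\}\le\min\{1,3/(2N)\}\le N^{-1/3}.$$

The process in the lemma is stationary, with distance $D(u)=\{m^{-1}\sum d^2(u\theta_i)\}^{1/2}$ at lag $u$. If $D(u)\le\varepsilon/20$, then $d(u\theta_i)\le\varepsilon/2$ for all but at most $m/100$ indices. For $N\ge2$ it follows that

$$P\{D(u)\le\varepsilon/20\}\le(100e)^{m/100}N^{-33m/100}\le N^{-m/6}.$$

The final bound is trivially true for $N=1$.

Let $\mu(\varepsilon)$ be the measure of $\{u\in[0,1]:D(u)\le\varepsilon/20\}$. By (3.1), $N(u,\varepsilon)^m\ge u\exp H_m(\varepsilon)$. Therefore

$$E\mu(\varepsilon)\le e^{-H_m(\varepsilon)/6}\int_0^1u^{-1/6}du=\tfrac65\,e^{-H_m(\varepsilon)/6}.$$

Put $\varepsilon_k=2^{1-k}\gamma^{1/2}$. By Markov's inequality, with probability at least $1-e^{-z}$,

$$\mu(\varepsilon_k)\le\tfrac65\,2^k\exp\{z-H_m(\varepsilon_k)/6\}\quad\text{for all }k\ge1.$$

A $D$-ball of radius $\varepsilon_k/20$ in $[0,1]$ has measure at most $2\mu(\varepsilon_k)$, and $\mathcal N(\varepsilon_k/20)$ such balls cover $[0,1]$. So on this event

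$$H_m(\varepsilon_k)\le6\{\log\mathcal N(\varepsilon_k/20)+z+k+1\}.$$

Since $H_m$ is nonincreasing and vanishes beyond $2\gamma^{1/2}$,

$$J(m)\le\sum_{k\ge1}\varepsilon_kH_m(\varepsilon_k)^{1/2}\le C\int_0^\infty(\log\mathcal N(\varepsilon))^{1/2}d\varepsilon+Cz^{1/2}.$$

Now apply (G4). ∎

We next compare $\rho_n$ with the stationary processes

$$G_A(x)=\sum_{i\in A}w_i^{1/2}\xi_i(x/h_i).$$

Take $\eta$ and $I'$ as in Section 2, and let $V=K((x-X_i)/h_i)-K((y-X_i)/h_i)$. For large $i$, $EV^2$ is at most $(1+\eta)Mh_id^2((x-y)/h_i)$ when $x,y\in I$, and at least $(1-\eta)Mh_id^2((x-y)/h_i)$ when $x,y\in I'$. Moreover

$$(EV)^2\le P(V\ne0)\,EV^2\le Ch_iEV^2.$$

So (G2) gives, for any sufficiently large fixed $i_0$,

$$S_n\ge\{(1-2\eta)M\}^{1/2}E\sup_{I'}G_A\quad\text{for every }A\subset\{i_0,\dots,n\}.\tag{3.3}$$

If $J(1)<\infty$, Lemma 3.1 shows that the terms with $i<i_0$ contribute $O(\gamma_n^{-1/2})$. Hence

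$$S_n\le\{(1+\eta)M\}^{1/2}E\sup_IG_{\{i_0,\dots,n\}}+o(1).\tag{3.4}$$

If $J(1)=\infty$, then (G4), the bound $H_1\le\log N(1,\cdot)$ and stationarity show that $\xi$ is unbounded on every interval. By (3.3), $S_n=\infty$ for large $n$, and the next two theorems are then trivial. We therefore assume $J(1)<\infty$ in their proofs.

**Theorem 3.3 :** *If $J(\infty)<\infty$, then $S_n/\Lambda_n\to(2\gamma M)^{1/2}$ for every admissible sequence. If $J(\infty)=\infty$, there is an admissible sequence, depending only on $K$, for which $\limsup S_n/\Lambda_n=\infty$.*

*Proof :* Let $J(\infty)<\infty$. By Theorem 2.1 only the upper bound is needed. Use the blocks (2.4), write $q=1+\eta$, and let $i_0$ be the first index with $t_i\ge\tau$.

By repeated halving, form nested partitions of $I$ such that the $j$-th has at most $Ce^{\tau_{j+2}}$ cells, each of length at most $e^{-\tau_{j+2}}$. Let $\pi_jx$ be the midpoint of the cell containing $x$. Lemma 3.1 with $g=e^{-\tau_{j+1}}$ gives

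$$E\sup_I|G_{B_j}(x)-G_{B_j}(\pi_jx)|\le C\{\omega(e^{-\eta\tau})+\tau^{-1/2}J(\infty)\}(v_j\tau_j)^{1/2}.\tag{3.5}$$

The vector with $b_i^2=\eta\tau_jw_i/(qv_j)$ on $B_j$, and zero for $i<i_0$, is feasible. Hence $\sum_j(v_j\tau_j)^{1/2}\le(q/\eta)^{1/2}\Lambda_n$. For large $\tau$, the errors (3.5) thus add up to at most $\eta\Lambda_n$.

Put $Y_j(x)=(\gamma v_j)^{-1/2}G_{B_j}(\pi_jx)$. For fixed $x$ these are independent standard normal variables, and $(Y_l(x))_{l\le j}$ depends on $x$ only through $\pi_jx$. Since $E\exp\{Y_l^2/(2q)\}=(q/\eta)^{1/2}$,

$$P\Big\{\sum_{l\le j}Y_l^2(x)>2q^4\tau_j\text{ for some }j,x\Big\}\le C\sum_{j\ge0}(q/\eta)^{(j+1)/2}e^{\tau_{j+2}-\tau_{j+3}}<\tfrac12$$

for large $\tau$. Outside this event the vector $b_i=|Y_j(x)|\{w_i/(2q^4v_j)\}^{1/2}$, $i\in B_j$, is feasible for every $x$. Consequently

$$\sup_I\sum_jG_{B_j}(\pi_jx)\le q^2(2\gamma)^{1/2}\Lambda_n$$

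with probability at least $1/2$. By (G1), the expected supremum obeys the same bound up to an additive constant. Combine this with (3.5) and (3.4), and let $\eta\to0$.

Now let $J(\infty)=\infty$. We build the sequence in groups. Choose $m_j$ so large that $J(m_j)\ge j$ and that $m_j2^{-j-2}$ exceeds one plus the sum of all earlier widths. By Lemma 3.2 there are $\theta_1,\dots,\theta_{m_j}\in[2,4]$ with $\Gamma\ge cj-C$. Let the $j$-th group consist of the numbers $2^{-j}/\theta_i$ in decreasing order. The resulting sequence is admissible.

Let $n$ be the last index of group $j$. Each member of the group has weight $w_i\ge1/(3m_j)$, and $I'$ contains an interval of length $2^{-j}$ when $j$ is large. By (3.3) and (G2), $S_n\ge cj-C$. But $\Lambda_n^2\le(j+2)\log2$ by (2.3). ∎

For widths of polynomial size a weaker condition is decisive. The worst case occurs, up to constants, when the observations arrive at Poisson times and the width is a power of the arrival time.

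**Theorem 3.4 :** *Let $0<s<1$ and $L_n=(2\gamma Ms\log n)^{1/2}$. For every nonincreasing sequence $h_i\sim i^{-s}$,*

$$(1-o(1))L_n\le S_n\le(1+o(1))L_n+CJ(n).\tag{3.6}$$

*For almost every realization $T_1<T_2<\cdots$ of a Poisson process of rate one, the widths $h_i=T_i^{-s}$ give*

$$S_n\ge(1-o(1))L_n+cJ(n).\tag{3.7}$$

*Consequently $S_n/L_n\to1$ for every nonincreasing sequence $h_i\sim i^{-s}$ if and only if $J(n)=o((\log n)^{1/2})$.*

*Proof :* The lower bound in (3.6) is Theorem 2.1. For the upper bound, take a grid of mesh $\eta h_n$ in $I$. The expected maximum of $G_{\{i_0,\dots,n\}}$ over it is at most $\{2\gamma\log(C/(\eta h_n))\}^{1/2}$. By Lemma 3.1, passing to all of $I$ adds at most $C\{\omega(\eta)(\log n)^{1/2}+J(n)\}$. Use (3.4) and let $\eta\to0$.

For (3.7), note that $h_i\sim i^{-s}$ almost surely. The numbers $1/h_i$ form a Poisson process with increasing intensity $s^{-1}t^{1/s-1}$. On $[2^{j+1},2^{j+2}]$, thin it to a homogeneous process whose intensity is that at the left endpoint. The number $m_j$ of retained points satisfies $m_j\sim s^{-1}2^{(j+1)/s}$ almost surely.

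Given $m_j$, the retained points divided by $2^j$ form a uniform sample from $[2,4]$. Let $\Gamma_j$ be the corresponding value of $\Gamma$. Lemma 3.2 with $z=2\log j$ and the Borel–Cantelli lemma give, almost surely,

$$\Gamma_j\ge cJ(m_j)-C(\log j)^{1/2}\quad\text{for all large }j.$$

Fix a realization with these properties.

Let $\eta<4^{-1/s}$, and put $G=G_A$ with $A=\{i:\eta n<i\le n\}$. Its variance tends to $\gamma(1-\eta^{1-s})$. Define $j$ by $2^{j+2}\le1/h_n<2^{j+3}$. For large $n$ the $m_j$ retained indices belong to $A$, we have $cn\le m_j\le n$, and all weights are at least $c/n$. By (G2) and (3.2),

$$E\sup_{[0,2^{-j}]}G\ge cJ(n)-o(L_n),$$

with $c$ independent of $\eta$. The interval $[0,2^{-j}]$ is covered by $\lceil8/\eta\rceil$ translates of $U=[0,\eta h_n]$. Stationarity and (G1) therefore give

$$E\sup_UG\ge cJ(n)-o(L_n).\tag{3.8}$$

Place translates $x_l+U$ in $I'$ at spacing $3h_{\lceil\eta n\rceil}$. Their number is of order $n^s$, and the restrictions of $G$ to them are independent. Let $\chi$ be the correlation function of $G$, and write

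$$G(x_l+u)=\chi(u)G(x_l)+R_l(u),\qquad u\in U.$$

The processes $R_l$ are independent, identically distributed, and independent of all the $G(x_l)$. Also $\chi\ge1-\omega^2(\eta)/(2\gamma)$ on $U$, and $E\sup_UR_l\ge E\sup_UG-\gamma^{1/2}$.

First choose $l$ to maximize $G(x_l)$, and then choose $u$ to nearly maximize $R_l$. This $u$ is independent of $\max_lG(x_l)$. Hence

$$E\sup_{I'}G\ge\Big(1-\frac{\omega^2(\eta)}{2\gamma}\Big)E\max_lG(x_l)+E\sup_UG-\gamma^{1/2}.$$

Here $E\max_lG(x_l)\sim\{2\gamma(1-\eta^{1-s})s\log n\}^{1/2}$. Insert (3.8), apply (3.3), and let $\eta\to0$. ∎

*Remark :* The Gaussian process with covariance $nh_n\operatorname{cov}[\bar f_n(x),\bar f_n(y)]$ is compared in the same way with $\xi(x/h_n)$. If $J(1)=\infty$ its supremum is infinite for large $n$. If $J(1)<\infty$, its supremum is asymptotic in probability to $\{2\gamma M\log(1/h_n)\}^{1/2}$, by Lemma 3.1 with $m=1$ and independence at spacing $2h_n$. This is essentially the result of Marcus (1972) for stationary processes.

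For smooth kernels the normalization $\Lambda_n$ passes to the estimator.

**Corollary 3.5 :** *If $K$ is Lipschitz, $\{h_i\}$ is admissible and $\log^4(1/h_n)=o(\gamma_n)$, then*

$$\gamma_n^{1/2}\Lambda_n^{-1}\sup_I|f_n-Ef_n|\to(2\gamma M)^{1/2}\quad\text{in probability.}$$

*Proof :* We use Theorem 3.1 of Chernozhukov, Chetverikov and Kato (2016). Let $U_i$ be independent centred vectors in $R^p$, $p\ge2$, with finite third moments. Let $V_i$ be independent centred Gaussian vectors with the same covariances. Put $\psi(v)=\|v\|_\infty^3\,1\{\|v\|_\infty>1/\log p\}$. For every Borel set $A$, the probability that $\max_j\sum_iU_{ij}\in A$ exceeds the probability that $\max_j\sum_iV_{ij}$ lies within distance $C$ of $A$ by at most

$$C(\log p)^2\Big\{\max_j\sum_iE|U_{ij}|^3+\sum_iE\psi(U_i)+\sum_iE\psi(V_i)\Big\},\tag{3.9}$$

where $C$ is absolute.

Take a grid $x_1,\dots,x_p$ of mesh $h_n/n$ in $I$, and let $U_{ij}$ be $\gamma_n^{-1/2}K((x_j-X_i)/h_i)$ minus its mean. As $n\le\gamma_n/h_n$, we have $\log^4p=o(\gamma_n)$. The first term in braces is $O(\gamma_n^{-1/2})$, and the second is eventually zero. The third is at most $(\log p)^3\sum E\|V_i\|_\infty^6=O(\gamma_n^{-2}\log^6p)$. So (3.9) tends to zero.

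Restriction to the grid changes the supremum of $\gamma_n^{1/2}(f_n-Ef_n)$ by $o(1)$, since $K$ is Lipschitz. It changes that of $\rho_n$ by $O_p(1)$, by Lemma 3.1. Apply Theorem 3.3, and repeat the argument with $-U_i$. ∎

## 4. Examples

Let $K_0(u)=(1-|u|)_+$ and consider

$$K(u)=K_0(u)\Big\{1+\sum_{k\ge1}a_k\cos\Omega_ku\Big\}.\tag{4.1}$$

Here the $\Omega_k$ are increasing positive multiples of $2\pi$, $a_k>0$, $\sum a_k\le1$, and the ratios $a_{k+1}/a_k$ stay in a compact subset of $(0,1)$. The Fourier transform $\hat K_0$ is nonnegative and vanishes at each $\Omega_k$. So $K$ is a continuous symmetric probability density.

If $|x-y|\le a_k$, and $\Omega_l(x-y)$ is within $a_k$ of a multiple of $2\pi$ for all $l\le k$, then $d(x-y)\le Ca_k$. Counting the boxes of side $a_k$ needed for $x$ and these $k$ phases gives

$$\log N(1,Ca_k)\le Ck^2.\tag{4.2}$$

Hence $J(1)<\infty$, whatever the frequencies.

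Further, $\hat K(z)\ge\frac12a_k\hat K_0(z-\Omega_k)$ and $d^2(v)=(2/\pi)\int\hat K^2(z)\sin^2(zv/2)\,dz$. Integrating over $|z-\Omega_k|\le1$ shows that

$$d(v)\ge ca_k\quad\text{if }|v|\le\tfrac12\text{ and }\Omega_kv\text{ is within }\tfrac15\text{ of }\pi\text{ modulo }2\pi.\tag{4.3}$$

**Theorem 4.1 :** *Let $\alpha_n>0$ tend to zero. There is a continuous symmetric density $K$, vanishing outside $[-1,1]$ and with $J(1)<\infty$, such that for $h_i=i^{-s}$ with any rational $s\in(0,1)$, and for all $f$ and $I$ as in Section 2:*

(a) $E\sup_I|\bar f_n-f|=O\big(\{\log n/(nh_n)\}^{1/2}+h_n^\lambda\big)$;

(b) $\alpha_n^{-1}\sup_I|f_n-f|\to\infty$ *almost surely;*

(c) $S_n/(\alpha_nn^{1/2})\to\infty$.

*Proof :* We use the classical device of aligning phases by Kronecker's theorem. Take $a_k=10^{-k}$ in (4.1). Choose $n_1<n_2<\cdots$ so that $\alpha_n\le a_k/k$ whenever $k\ge2$ and $n>n_{k-1}$.

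Write $s=p/q$ in lowest terms. Let $Q$ be the set of positive integers not divisible by the $q$-th power of any prime. It has density $1/\zeta(q)>0.6$. The numbers $i^{1/q}$, $i\in Q$, are linearly independent over the rationals (Besicovitch, 1940). Since $p$ and $q$ are coprime, so are the numbers $i^s$, $i\in Q$.

By Kronecker's theorem and compactness there is a length $R_k$ with the following property, for all $s$ with $q\le k$. Given any angles $\vartheta_i$, every interval of length $R_k$ contains a $t$ such that

$$t\,i^s\text{ is within }1/(10n_k)\text{ of }\vartheta_i\text{ modulo }2\pi\quad\text{for all }i\in Q,\ i\le n_k.\tag{4.4}$$

Starting from $\Omega_0=0$, choose the frequencies so that

$$R_k/\Omega_k\le e^{-k^2}n_k^{-2}(2+\Omega_{k-1})^{-1}.\tag{4.5}$$

(a) Put $h=h_n$ and $a_0=1$. Let $Z_k(x)$ be

$$\sum_{i\le n}K_0((x-X_i)/h)\exp(\sqrt{-1}\,\Omega_kX_i/h)$$

minus its mean. All observations share one width, so the phase $\Omega_kx/h$ factors out, and

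$$|\bar f_n(x)-E\bar f_n(x)|\le(nh)^{-1}\sum_{k\ge0}a_k|Z_k(x)|.$$

Each $Z_k$ has Lipschitz constant at most $2n/h$, summands bounded by $2$, and variance at most $Cnh$. Bernstein's inequality on a grid of mesh $h/n$ gives $E\sup_I|Z_k|\le C(nh\log n)^{1/2}$, uniformly in $k$. The bias is $O(h^\lambda)$, and (a) follows.

(b) Fix an interior point $x_0$ of $I'$. For large $n$ define $k$ by $n_{k-1}<n\le n_k$, and put

$$U=[x_0,x_0+R_k/\Omega_k],\qquad c_i=K_0((x_0-X_i)/h_i),\qquad\phi_i=\Omega_kX_i/h_i.$$

The part of (4.1) with frequencies below $\Omega_k$ has Lipschitz constant at most $2+\Omega_{k-1}$. By (4.5) there is therefore a number $W$, not depending on $x$, such that for $x\in U$

$$\Big|\gamma_nf_n(x)-W-a_k\sum_{i\le n}c_i\cos(\Omega_kx\,i^s-\phi_i)\Big|\le\frac{a_k}9\sum_{i\le n}c_i+Ce^{-k^2}.\tag{4.6}$$

Every positive integer is uniquely of the form $im^q$ with $i\in Q$, and its $s$-th power is $m^pi^s$. For $i\in Q$, $i\le n$, put

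$$P_i(\vartheta)=\sum_{m:\,im^q\le n}c_{im^q}\cos(m^p\vartheta-\phi_{im^q}).$$

Integration against the densities $\{1\pm\cos(\vartheta-\phi_i)\}/(2\pi)$ shows that $\max P_i\ge c_i/2$ and $\min P_i\le-c_i/2$.

Apply (4.4) with $t=\Omega_kx$, once to the maximizing angles and once to the minimizing angles. Since $m^p\le n_k$, each cosine is reproduced within $1/10$. By (4.6) we obtain $x^+,x^-\in U$ with

$$f_n(x^+)-f_n(x^-)\ge\frac{2a_k}{\gamma_n}\Big\{\frac12\sum_{i\in Q,\,i\le n}c_i-\Big(\frac1{10}+\frac19\Big)\sum_{i\le n}c_i\Big\}-Ce^{-k^2}.$$

Now $Ec_i\sim h_if(x_0)$, $\operatorname{var}c_i\le Ch_i$ and $\sum h_i/\gamma_i^2<\infty$. By Kolmogorov's strong law and partial summation, the expression in braces divided by $\gamma_n$ tends almost surely to

$$f(x_0)\Big\{\frac1{2\zeta(q)}-\frac{19}{90}\Big\}>0.08\,f(x_0).$$

On the other hand $|f(x^+)-f(x^-)|\le Ce^{-\lambda k^2}=o(a_k)$. Hence, almost surely for large $n$,

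$$\sup_I|f_n-f|\ge0.08\,f(x_0)a_k\ge0.08\,f(x_0)\,k\alpha_n.$$

(c) For large $n$, the set $A=Q\cap(n/2,n]$ has $\nu\ge n/4$ elements. By the Varshamov–Gilbert bound, $\{0,\pi\}^A$ contains at least $e^{\nu/8}$ vectors, any two of which differ in at least $\nu/4$ places. Realize each vector by a point of $U$, using (4.4).

If the vectors of $x$ and $y$ differ at $i$, then (4.3) applies to $v=(x-y)/h_i$. As $w_i\ge c/n$, the chosen points have mutual distances at least $ca_k$ for the process $G_A$. By (G2) and (3.3), $S_n\ge ca_kn^{1/2}\ge ck\alpha_nn^{1/2}$. ∎

*Remark :* Part (c) cannot be strengthened. If $J(1)<\infty$, then $H_n/n\le H_1$ and $H_n/n\to0$ pointwise. Dominated convergence gives $J(n)=o(n^{1/2})$, and so $S_n=o(n^{1/2})$ by (3.6). With $\alpha_n=n^{-1/4}$, part (c) and (3.6) also show that $J(1)<\infty$ does not imply $J(n)=o((\log n)^{1/2})$.

*Example :* The conditions of Theorems 3.3 and 3.4 also differ. Take $a_k=2^{-k/2}/(2k)$ and $\Omega_k=2\pi\,2^{2^k}$ in (4.1). By (4.3), $d(\pi/\Omega_k)\ge ca_k$. Thus $H_\infty(\varepsilon)\ge c2^k$ for $\varepsilon<ca_k$, and

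$$J(\infty)\ge c\sum_ka_k2^{k/2}=\infty.$$

However $\omega(u)\le C(\Omega_ku+a_k)$, which with (4.2) gives $H_n(Ca_k)\le C\min(2^k,nk^2)$. Hence

$$J(n)\le C+C\sum_ka_k\min(2^{k/2},kn^{1/2})=O(\log\log n).$$

This kernel attains the bound of Theorem 2.1 for every nonincreasing $h_i\sim i^{-s}$, $0<s<1$, but not for every admissible sequence.

The criteria of Section 3 concern the Gaussian process and classes of width sequences. We have not characterized the kernels for which the estimator itself obeys the limit law. Nor do we know whether the condition of Theorem 3.4 is necessary for the single sequence $h_i=i^{-s}$.
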